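# A dimension bound for quantum reference systems, up to a constant factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Informational degradability, like many criteria in quantum Shannon theory, quantifies over a reference system $V$ of unbounded dimension. Classical auxiliary variables are bounded by Carathéodory's theorem. We prove a quantum counterpart that holds up to a constant factor. Fix $k$ quantities of the form $I(V;B)-I(V;E)$, where $B$ is the output of a channel on $A$ and $E$ is obtained from $B$ by a second channel. These include mutual informations and conditional mutual informations with $V$ outside the conditioning. Any finite-dimensional $V$ can be replaced by one of dimension at most $(k+1)\max(d_B+d_E)+1$, so that the state of $A$ is unchanged and each quantity changes by a bounded factor. The factor is not explicit, but it depends only on $k$ and on the dimensions of the systems $A,B,E$.

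It follows that one reference of explicit dimension determines, up to such a factor, the complete expansion coefficient of mutual information for any two channels. The same holds for the constant that governs informational degradability of flagged mixtures of degradable and anti-degradable channels. We also show that positivity of these constants is decidable for channels with algebraic entries. For reverse data processing with an unbounded conditioning system, we give an exact criterion in terms of Kraus operators.

## I. Introduction

The quantum capacity of a channel reduces to a single optimization when its coherent information is additive. Most proofs of additivity compare the output $B$ with the environment $E$. Degradability [2] requires that $B$ can simulate $E$. Weaker conditions [3], [4] only require that $B$ be more informative. In particular, a channel is *informationally degradable* if $I(V;B)\ge I(V;E)$ for every state $\rho_{VA}$. This condition involves one channel use, but the dimension of $V$ is unrestricted.

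Smith and Wu [1] proposed a general source of such channels. Given degradable channels $\mathcal N^{A\to B_1}$ and $\mathcal M^{A\to B_2}$, they considered the flagged mixture

$$\Psi_p=p\,|0\rangle\langle0|\otimes\mathcal N+(1-p)\,|1\rangle\langle1|\otimes\mathcal M^c .$$

It is informationally degradable for some $p<1$ exactly when

$$R_3(\mathcal N,\mathcal M)=\inf_{V}\inf_{\rho_{VA}}\frac{I(V;B_1)-I(V;E_1)}{I(V;B_2)-I(V;E_2)}$$

is positive. They related this to the complete expansion coefficient $\inf I(V;B_1)/I(V;B_2)$, left positivity open, and identified the absence of quantum dimension bounds as the obstacle. A bound with small additive error would not remove this obstacle, because numerator and denominator can vanish together.

The search for a quantum analogue of Carathéodory's theorem was formulated by Beigi and Gohari [5]; see also [6]. Recent results limit what an exact bound could say. The symmetric side-channel capacity [7] need not be attained in finite dimension [8]. There is also a strict hierarchy in the auxiliary dimension for three-letter inputs and growing outputs [9].

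Positive results have required additional structure. Reverse data processing inequalities with a classical reference were established for several channel families in [10]. Gao and Rouzé [11] compare relative entropy with its Hessian in every dimension, with constants that depend on an order bound between the states. Zhu and Wang [12] gave a finite certificate that implies a channel comparison for all references, and used it to exhibit a non-degradable channel that dominates its environment. Hirche [13] characterized this certificate by a smoothed $\chi^2$ order, for which a bounded reference suffices. Conditional contraction coefficients are studied in [14]. To our knowledge, no dimension bound was known for $R_3$ or for the complete expansion coefficient of general channels.

The main contribution of this paper is a dimension bound with multiplicative error (Theorem III.1). Call $\Delta=I(V;B)-I(V;E)$ a *loss* if $E$ is obtained from $B$ by a channel. Given losses $\Delta_1,\dots,\Delta_k$ and any $\rho_{VA}$, we find a state $\rho'_{V'A}$, with the same marginal on $A$ and with $V'$ of explicitly bounded dimension, such that

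$$c\,\Delta_i(\rho)\le\Delta_i(\rho')\le\Delta_i(\rho),\qquad i=1,\dots,k .$$

The constant $c>0$ depends only on $k$ and on the input and output dimensions. It is uniform over all channels and states, including singular ones. Our proof does not give its value.

The theorem has two consequences for the question of [1]. First, a reference of dimension $d_{B_2}+d_{E_2}+1$ determines $R_3$ up to a constant factor (Corollary IV.1). Second, positivity of $R_3$ is a semialgebraic condition, and it is decidable for channels with algebraic entries (Theorem IV.3). Both statements also hold for the complete expansion coefficient. The dimension bound does not cover unbounded conditioning systems. For reverse data processing in that setting we prove a separate criterion (Theorem IV.4).

The proof writes a loss as an integral of quadratic forms over a scale parameter. At any one scale, an instrument compresses $V$ to bounded dimension at constant cost. Different scales require different instruments, and the number of relevant scales is unbounded. We combine them using Helly's theorem and the fact that semialgebraic sets are close to unions of polyhedra in logarithmic coordinates.

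Section II collects preliminaries, and Section III proves the dimension bound. Section IV applies it to reverse data processing and flagged mixtures. Section V gives two examples that limit possible improvements.

## II. Preliminaries

### A. Channels and information loss

All Hilbert spaces are finite-dimensional. Entropies are in nats, and $\log$ has base two. Identity maps and operators on unaffected systems are omitted.

**Definition II.1.** Let $\mathcal N^{A\to B}$ and $\mathcal D^{B\to E}$ be channels. For $\omega\ge0$ on $VA$, write $\omega_{VB}=\mathcal N(\omega)$ and $\omega_{VE}=\mathcal D(\omega_{VB})$. The *loss* of $(\mathcal N,\mathcal D)$ on a state $\rho_{VA}$ is

$$\Delta(\rho)=I(V;B)-I(V;E).$$

If $E$ is trivial, the loss is $I(V;B)$. If $B=EF$ and $\mathcal D$ discards $F$, it is $I(V;F|E)$. If $\mathcal D$ is a degrading map, it is the advantage of the receiver over the environment.

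Direct sums $\omega\oplus\omega'$ are taken in the reference system. An operator on $A$ alone has a one-dimensional reference.

### B. A monotone quadratic form

For $a\ge0$ on $VB$, $b\ge0$ on $VE$ and an operator $Z:VE\to VB$, define

$$\mathcal F(Z;a,b)=\sup_X\big\{2\operatorname{Re}\operatorname{Tr}X^\dagger Z-\operatorname{Tr}X^\dagger aX-\operatorname{Tr}XbX^\dagger\big\}=\sum_{\mu,\nu}\frac{|Z_{\mu\nu}|^2}{a_\mu+b_\nu}.\tag{1}$$

The sum uses eigenbases of $a$ and $b$, with $0/0=0$. When it is finite, $X_{\mu\nu}=Z_{\mu\nu}/(a_\mu+b_\nu)$ is optimal. Forms of this kind underlie the monotone metrics [16].

As a supremum of linear functions, $\mathcal F$ is jointly convex, lower semicontinuous and positively homogeneous. It is nonincreasing in $a$ and $b$, and additive over direct sums. It does not increase when a channel $\Phi$ on $V$ is applied to all three arguments: substitute $\Phi^*(X)$ in (1) and use the Kadison–Schwarz inequality. Hence, for operators $T_j$ on $V$ with $\sum_jT_j^\dagger T_j\le I$,

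$$\sum_j\mathcal F(T_jZT_j^\dagger;\,T_jaT_j^\dagger,\,T_jbT_j^\dagger)\le\mathcal F(Z;a,b).\tag{2}$$

### C. Semialgebraic sets and polyhedra

We use three standard facts [19], [20].

- A set defined by a first-order formula in real polynomial inequalities is semialgebraic. Such formulas with algebraic coefficients are decidable.
- In a semialgebraic family of nonempty sets, one can choose a point semialgebraically.
- If $f(\zeta,T)$ is semialgebraic, there is an exponent $p$, independent of $\zeta$, such that $|f(\zeta,T)|\le T^p$ for each $\zeta$ and all sufficiently large $T$.

Distances in $\mathbb R^N$ are in the maximum norm. *Hoffman's bound* [21] states that for each matrix $M$ there is a constant $h(M)$ such that, whenever $P=\{z:Mz\le b\}$ is nonempty,

$$\operatorname{dist}(z,P)\le h(M)\,\|(Mz-b)_+\|_\infty .$$

Let $\operatorname{Log}$ be the coordinatewise logarithm. The next lemma is a uniform version of known results on real tropicalization [22], [23]. We derive it from them in the Appendix.

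**Lemma II.2.** Let $(\mathcal S_\zeta)$ be a semialgebraic family of subsets of $\mathbb R_{>0}^N$. There is an integer $C$ such that each $\operatorname{Log}\mathcal S_\zeta$ is covered by at most $C$ polyhedra $\{z:Mz\le b\}$ with the following properties:

1. Each $M$ is an integer matrix with at most $C$ rows and entries bounded by $C$.
2. Every point of every polyhedron is within distance $C$ of a point of $\operatorname{Log}\mathcal S_\zeta$.

## III. General dimension bound for reference systems

**Theorem III.1.** For all $k,d\ge1$ there is $c=c(k,d)>0$ with the following property. Let $\Delta_1,\dots,\Delta_k$ be losses with common input $A$ and with $d_A,d_{B_i},d_{E_i}\le d$. Put $q=\max_i(d_{B_i}+d_{E_i})$. For every state $\rho_{VA}$ there is a state $\rho'_{V'A}$ such that $\rho'_A=\rho_A$, $\dim V'\le(k+1)q+1$, and

$$c\,\Delta_i(\rho)\le\Delta_i(\rho')\le\Delta_i(\rho),\qquad i=1,\dots,k.$$

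Moreover, $\rho'$ is a direct sum of operators whose references have dimension at most $q$.

In this section $\lesssim$ and $\asymp$ denote bounds up to factors depending only on $k$ and $d$. We fix $\sigma=\rho_A$. Restricting each system to the support of its marginal, we may assume that $\sigma$ and all $\sigma_{B_i},\sigma_{E_i}$ are invertible.

### A. An integral formula for the loss

Consider one loss. Take rank-one spectral decompositions $\sigma_B=\sum_ir_iP_i$ and $\sigma_E=\sum_js_jP'_j$. Put $n=d_Bd_E$, and let $K_1,\dots,K_n$ be Kraus operators of $\mathcal D$. Set $\lambda_{ij}=r_i/s_j$ and $W^f_{ij}=P_iK_f^\dagger P'_j$. For any $\omega\ge0$ on $VA$, define

$$Y^f_t(\omega)=\sum_{i,j}\frac{t}{t+\lambda_{ij}}\big(\omega_{VB}W^f_{ij}-\lambda_{ij}W^f_{ij}\,\omega_{VE}\big),$$

$$J(\omega)=\sum_f\int_0^\infty\mathcal F\big(Y_t^f(\omega);\,\omega_{VB},\,t\,\omega_{VE}\big)\frac{dt}{t}.\tag{3}$$

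We call $J$ the *extension* of $\Delta$ at $\sigma$. It is positively homogeneous, additive over direct sums, and nonincreasing under channels on $V$.

The first part of the next lemma follows the variational approach of Kosaki [15]. Related remainder formulas appear in [17], [18].

**Lemma III.2.**

1. If $\omega_A=\sigma$, then $J(\omega)=\Delta(\omega)$.
2. Let $\omega\ge0$ and $\rho^\varepsilon=\varepsilon\omega\oplus(\sigma-\varepsilon\omega_A)$. If $2\kappa\omega_A\le\sigma$ and $0<\varepsilon\le\kappa$, then
$$\varepsilon J(\omega)\le\Delta(\rho^\varepsilon)\le(\varepsilon+\varepsilon^2/\kappa)\,J(\omega).$$
3. For each $V$, the function $J$ is finite and continuous.

*Proof.* 1) For fixed $f$ and $t$, consider the quadratic function

$$\phi(X)=\operatorname{Tr}(K_f^\dagger-X)^\dagger\omega_{VB}(K_f^\dagger-X)+t\operatorname{Tr}X\omega_{VE}X^\dagger .$$

Let $a_\mu$ and $b_\nu$ be the eigenvalues of $\omega_{VB}$ and $\omega_{VE}$. The minimum of $\phi$ is

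$$M^f_t(\omega)=\sum_{\mu,\nu}|(K_f)_{\nu\mu}|^2\frac{t\,a_\mu b_\nu}{a_\mu+tb_\nu}.$$

Expanding $\phi$ about $X_0=\sum_{ij}\frac{\lambda_{ij}}{t+\lambda_{ij}}W^f_{ij}$ gives

$$\phi(X_0)-M_t^f(\omega)=\mathcal F\big(Y^f_t(\omega);\omega_{VB},t\omega_{VE}\big).$$

Since $X_0$ acts trivially on $V$, the number $\phi(X_0)$ depends only on $\omega_A=\sigma$. Since $Y_t^f(\sigma)=0$, it equals $M^f_t(\sigma)$.

Put $\Sigma(\omega)=S(\omega_{VB})-S(\omega_{VE})$, where $S(a)=-\operatorname{Tr}a\ln a$. We have $\sum_{f,\nu}|(K_f)_{\nu\mu}|^2=1$ and $\sum_{f,\mu}|(K_f)_{\nu\mu}|^2a_\mu=b_\nu$. Therefore, as $L\to\infty$,

$$\sum_f\int_0^LM^f_t(\omega)\frac{dt}t=\sum_{f,\mu,\nu}|(K_f)_{\nu\mu}|^2a_\mu\ln\Big(1+\frac{Lb_\nu}{a_\mu}\Big)=\ln L+\Sigma(\omega)+o(1).$$

Subtracting from the same formula for $\sigma$ gives $J(\omega)=\Sigma(\sigma)-\Sigma(\omega)=\Delta(\omega)$.

2) By part 1, $\Delta(\rho^\varepsilon)=\varepsilon J(\omega)+J(\sigma-\varepsilon\omega_A)$. Now $Y^f_t(\sigma-\varepsilon\omega_A)=-\varepsilon Y^f_t(\omega_A)$ and $\sigma-\varepsilon\omega_A\ge\kappa\omega_A$. Hence

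$$J(\sigma-\varepsilon\omega_A)\le\frac{\varepsilon^2}\kappa J(\omega_A)\le\frac{\varepsilon^2}\kappa J(\omega).$$

3) The function $\Sigma$ is positively homogeneous, so $\Delta(\rho^\varepsilon)=\Sigma(\sigma)-\varepsilon\Sigma(\omega)-\Sigma(\sigma-\varepsilon\omega_A)$. It is differentiable at $\sigma$. Dividing by $\varepsilon$ and using part 2 shows that $J(\omega)$ is $-\Sigma(\omega)$ plus a linear function of $\omega_A$. ∎

### B. Decomposition into monotone layers

The integrand in (3) need not be monotone in $t$. Up to constants, it splits into boundedly many monotone pieces.

**Lemma III.3.** There are at most $n^2(n+1)$ functions, called the *layers* of $J$, of the form

$$G_\alpha(x,\omega)=\gamma_\alpha(x)\,\mathcal F\big(Z_\alpha(\omega);\,\omega_{VB},\,t_\alpha(x)\,\omega_{VE}\big),\qquad x\ge0 .$$

Here $Z_\alpha(\omega)=\omega_{VB}U_\alpha-U'_\alpha\omega_{VE}$ for fixed operators $U_\alpha,U_\alpha':E\to B$. They have the following properties.

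1. $J(\omega)\asymp\sum_\alpha\int_0^\infty G_\alpha(x,\omega)\,dx$ for all $V$ and $\omega$.
2. As a function of $x$, each layer is a sum of at most $n(\dim V)^2$ nonincreasing log-concave functions that are constant on $[0,1]$.
3. The functions $\gamma_\alpha\ge0$ and $t_\alpha>0$ are semialgebraic in $2^x$ and the $\lambda_{ij}$, with rational formulas depending only on $n$ and $\alpha$. Also, $t_\alpha$ is continuous.

*Proof.* List the $\lambda_{ij}$ as $\lambda_1\le\dots\le\lambda_n$, and put $\lambda_0=0$ and $\lambda_{n+1}=\infty$. Let

$$\pi(t)=\prod_{j=1}^n(t+\lambda_j),\qquad\hat\pi(t)=\prod_{j=1}^n\max(t,\lambda_j),$$

so that $\pi\asymp\hat\pi$. We can write $\pi(t)Y^f_t=\sum_{l=1}^nt^lZ_{f,l}$, where each $Z_{f,l}$ has the stated form. Define

$$\varphi_{f,l}(t)=t^{2l}\hat\pi(t)^{-2}\,\mathcal F\big(Z_{f,l}(\omega);\omega_{VB},t\omega_{VE}\big).$$

For a scalar polynomial $P(t)=\sum_{l=1}^np_lt^l$, equivalence of norms on $\mathbb C^n$ gives

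$$\int_1^2|P(st)|^2\frac{ds}s\asymp\sum_l|p_l|^2t^{2l}.$$

The denominator $\pi(t)^2(a_\mu+tb_\nu)$ changes by a factor at most $2^{2n+1}$ when $t$ is replaced by $st$ with $s\in[1,2]$. Apply these two facts to each matrix entry in (1) and (3). Scale invariance of $dt/t$ then gives

$$J\asymp\sum_{f,l}\int_0^\infty\varphi_{f,l}(t)\frac{dt}t .$$

Similarly, $\varphi_{f,l}(st)\asymp\varphi_{f,l}(t)$ for $s\in[1,2]$, so $\sup_t\varphi_{f,l}(t)\lesssim J$.

On $[\lambda_j,\lambda_{j+1}]$, the function $\varphi_{f,l}$ is a nonnegative combination of the functions $t^{2(l-j)}/(a_\mu+tb_\nu)$. These are log-concave in $\log t$. They are all nonincreasing if $l\le j$, and all nondecreasing if $l>j$.

For $\alpha=(f,l,j)$ with $0\le j\le n$, set

$$t_\alpha(x)=\begin{cases}\lambda_j\,2^{(x-1)_+},&l\le j,\\ \lambda_{j+1}\,2^{-(x-1)_+},&l>j.\end{cases}$$

Let $G_\alpha(x,\omega)=\varphi_{f,l}(t_\alpha(x))$ if $t_\alpha(x)\in[\lambda_j,\lambda_{j+1}]$, and let it be zero otherwise. Properties 2 and 3 follow. The integrals over $x\ge1$ sum to $\frac1{\ln2}\sum_{f,l}\int\varphi_{f,l}\,dt/t$, and those over $[0,1]$ are $\lesssim J$. This proves property 1. ∎

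### C. Compression at a single scale

Fix a layer $G$ and drop its index. Let $Q=\mathbb C^{d_B}\oplus\mathbb C^{d_E}$. Let $\Gamma_B\in Q\otimes B$ and $\Gamma_E\in Q\otimes E$ be the vectors $\sum_i|ii\rangle$ on the first and second summand. For $u\ge0$, define a linear functional of Hermitian $\omega$ on $QA$ by

$$g_{x,u}(\omega)=\gamma(x)\Big[2u\operatorname{Re}\langle\Gamma_B|Z(\omega)|\Gamma_E\rangle-u^2\langle\Gamma_B|\omega_{QB}|\Gamma_B\rangle-u^2t(x)\langle\Gamma_E|\omega_{QE}|\Gamma_E\rangle\Big].$$

For $\omega\ge0$ we have

$$g_{x,u}(\omega)\le d\,G(x,\omega),\qquad g_{x,u}(\omega)\le\frac u{u'}\,g_{x,u'}(\omega)\quad(0<u'\le u).\tag{4}$$

The first bound follows by taking $X=\frac ud|\Gamma_B\rangle\langle\Gamma_E|$ in (1). The second holds because $g_{x,u}/u$ is nonincreasing in $u$.

**Lemma III.4.** For every $V$, every $\omega\ge0$ on $VA$ and every $x\ge0$, there are $u_j>0$ and $T_j:V\to Q$ with $\sum_jT_j^\dagger T_j\le I$ such that

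$$G(x,\omega)=d_Q\sum_jg_{x,u_j}(T_j\omega T_j^\dagger).$$

For fixed $\omega$, the $u_j$ stay bounded when $x$ ranges over a bounded interval.

*Proof.* Take the optimizer given after (1), with singular value decomposition $X=\sum_ju_j|\alpha_j\rangle\langle\beta_j|$. It is continuous in $x$, which proves the last assertion. Define $T_j$ by

$$T_j^\dagger\Gamma_B=\alpha_j/\sqrt{d_Q},\qquad T_j^\dagger\Gamma_E=\beta_j/\sqrt{d_Q}.$$

Both families of singular vectors are orthonormal, so

$$\sum_jT_j^\dagger T_j=\frac1{d_Q}\Big(\operatorname{Tr}_B\sum_j|\alpha_j\rangle\langle\alpha_j|+\operatorname{Tr}_E\sum_j|\beta_j\rangle\langle\beta_j|\Big)\le I .$$

Since $Z(T_j\omega T_j^\dagger)=T_jZ(\omega)T_j^\dagger$, the stated identity is (1) evaluated at $X$. ∎

### D. Comparison across scales

Put $m(\omega)=\operatorname{Tr}\sigma^{-1}\omega_A$. The following proposition is the main step.

**Proposition III.5.** Let $J,J_1,\dots,J_k$ be extensions at $\sigma$ of losses whose input and output dimensions are at most $d$. Let $Q$ be the system associated with $J$ in Section III-C. Let $\tilde J=a_0m+\sum_ia_iJ_i$ with all $a_i\ge0$. If $J\le\tilde J$ on positive operators on $QA$, then $J\lesssim\tilde J$ on positive operators on $VA$, for every $V$.

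*Proof.* Write $G_{i,\alpha}$ for the layers of $J_i$, and define

$$H(x,\omega)=a_0\,m(\omega)\,\mathbf 1_{[0,1]}(x)+\sum_{i,\alpha}a_iG_{i,\alpha}(x,\omega).$$

Then $\int_0^\infty H\,dx\asymp\tilde J$. In $\omega$, the function $H$ is convex, lower semicontinuous and homogeneous. In $x$, it is nonincreasing and constant on $[0,1]$. Hence, for every $C\ge0$,

$$\tilde x\ge\max(0,x-C)\quad\Longrightarrow\quad H(\tilde x,\omega)\le H\Big(\frac x{C+1},\omega\Big).\tag{5}$$

Fix a layer $G$ of $J$. It suffices to prove $\int G\lesssim\int H$ for every $V$ and $\omega$. In Steps 1 and 2, inequalities between functions of $\omega$ refer to all positive operators on $QA$. The constants $K_0,K,r_0,r,C,C_1$ depend only on $k$ and $d$.

**Step 1: boundedly many scales suffice for each $x$ and $u$.**

Let $h\ne0$ be integrable, nonincreasing, log-concave and constant on $[0,1]$. Put $x_*=\sup\{s:h(s)\ge h(0)/e\}$. Log-concavity gives $h(s)\le h(0)e^{-s/x_*}$ for $s>x_*$. Therefore

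$$\int_0^\infty h\le(1+1/e)\,x_*h(0)\le4\sup_{s\ge1}s\,h(s).$$

On $QA$, the function $H$ is a sum of boundedly many such functions. By (4), monotonicity of $G$ and the hypothesis,

$$x\,g_{x,u}\le d\int G\lesssim J\le\tilde J\lesssim\sup_{s\ge1}s\,H(s,\cdot).$$

Thus $x\,g_{x,u}\le K_0\sup_{s\ge1}sH(s,\cdot)$ for a constant $K_0$.

Fix $x\ge1$ and $u,\delta>0$. For $s\ge1$, consider the compact convex set

$$\Big\{\omega\ge0:\ m(\omega)=1,\quad\frac{K_0s}xH(s,\omega)\le g_{x,u}(\omega)-\delta\Big\}.$$

These sets have empty intersection, and they lie in an affine space of dimension less than $r_0=4d^4$. By Helly's theorem, some $r_0$ of them have empty intersection. So there are $x_1,\dots,x_{r_0}\ge1$ with

$$g_{x,u}\le\delta m+\sum_{i=1}^{r_0}\frac{K_0x_i}x\,H(x_i,\cdot).\tag{6}$$

**Step 2: the scales can be chosen independently of $u$.**

We claim that for every $x\ge1$ and $\varepsilon>0$ there are $x_1,\dots,x_r\ge1$ with

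$$g_{x,u}\le\varepsilon m+\sum_{i=1}^{r}\frac{Kx_i}x\,H(x_i,\cdot)\qquad\text{for all }0\le u\le1/\varepsilon.\tag{7}$$

Choose $0<u_0<1/\varepsilon$ such that $g_{x,u}\le\varepsilon m$ for $u\le u_0$. Let $\mathcal Z$ be the set of points $(v,(x_i),(y_i))\in\mathbb R^{1+2r_0}$ with $x_i\ge0$ and

$$g_{x,2^v}\le\delta m+\sum_i2^{y_i}H(x_i,\cdot).$$

By (1) and Lemma III.3, this is a first-order condition on the variables $2^v,2^{x_i},2^{y_i}$. Its parameters are $2^x$, $\delta$, the $a_i$, the $\lambda$'s, and the entries of $\sigma^{-1}$, of the channels and of the operators $U,U'$. Only finitely many formulas occur for given $k$ and $d$. Hence Lemma II.2 applies to $\mathcal Z$ with a constant $C=C(k,d)$.

For each integer $v$ from $\lfloor\log u_0\rfloor$ to $\lceil\log(1/\varepsilon)\rceil$, inequality (6) gives a point $p^v\in\mathcal Z$ with $2^{y_i^v}=K_0x_i^v/x$. Assign $v$ to a polyhedron containing $p^v$. For each polyhedron used, let $a$ and $b$ be the least and greatest integers assigned to it. The resulting intervals $[a,b+1]$ cover $[\log u_0,\log(1/\varepsilon)]$.

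Fix one such interval and a real $v\in[a,b+1]$. There is a point of $\mathcal Z$, with first coordinate in $[v-2C-1,v]$, within distance $C$ of some $(1-\theta)p^a+\theta p^b$ with $\theta\in[0,1]$. Indeed, if $v<a+C+1$, take $p^a$. Otherwise, apply Lemma II.2 to the point of the segment whose first coordinate is $v-C-1$. By (4) and (5),

$$g_{x,2^v}\lesssim\delta m+\frac1x\sum_i(x_i^a)^{1-\theta}(x_i^b)^{\theta}\,H\Big(\frac{(1-\theta)x_i^a+\theta x_i^b}{C+1},\cdot\Big).\tag{8}$$

To remove $\theta$, we use the following inequality for $s,s'>0$ and nonincreasing $h\ge0$:

$$s^{1-\theta}s'^{\,\theta}\,h\big((1-\theta)s+\theta s'\big)\le3\sum_{z\in\{s,\sqrt{ss'},s'\}}z\,h(z/2).\tag{9}$$

For its proof, assume by symmetry that $\tau=s'/s\ge1$. The prefactor is $s\tau^\theta$, and the argument of $h$ is at least $s\max(1,\theta\tau)$.

- If $\theta\ge1/2$, the term $z=s'$ suffices.
- If $\tau^{-1/2}\le\theta\le1/2$, the term $z=\sqrt{ss'}$ suffices.
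- If $\theta\le\tau^{-1/2}$, then $\tau^\theta\le e^{2/e}<3$, and the term $z=s$ suffices.

Applying (9) in (8) gives a bound with at most $3r_0$ scales, valid on all of $[a,b+1]$. Add these bounds over the polyhedra, raise any scale below $1$ to $1$, and take $\delta$ to be a small constant multiple of $\varepsilon$. This proves (7) with $r=3Cr_0$.

**Step 3: integration over $x$.**

Now fix an arbitrary $V$ and $\omega\ge0$ on $VA$. Write $G(x)=G(x,\omega)$, $H(x)=H(x,\omega)$ and $\mathcal I=\int_0^\infty H$. For all $x\ge0$, both $H(x)$ and $xH(x)$ are at most $\mathcal I$.

Let $\mathcal Z'$ be the set of points $(x_0,(x_i),(y_i))\in\mathbb R^{1+2r}$, with $x_0,x_i\ge0$, for which

$$g_{x_0,u}\le\varepsilon m+\sum_i2^{y_i}H(x_i,\cdot)\quad\text{on }QA,\quad\text{for all }0\le u\le1/\varepsilon.$$

Lemma II.2 applies to $\mathcal Z'$ as before, with a constant that we again call $C$. Given a bounded range for $x_0$, Lemma III.4 and (2) show that for all sufficiently small $\varepsilon$, every point of $\mathcal Z'$ in that range satisfies

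$$G(x_0)\le d_Q\Big(\varepsilon m(\omega)+\sum_i2^{y_i}H(x_i)\Big).\tag{10}$$

Fix an integer $L$. For $j=1,\dots,L$, inequality (7) gives a point $p^j\in\mathcal Z'$ with first coordinate $j$ and $2^{y_i^j}=Kx_i^j/j$. Assign these integers to polyhedra as in Step 2. Consider one polyhedron $P$, with least and greatest assigned integers $a$ and $b$.

For a real $x\in[a,b+1]$, put $\theta=x/(4b)\le1/2$. The point $\bar p=(1-\theta)p^a+\theta p^b$ lies in $P$, and its coordinates satisfy

$$\bar x_0\le2x,\qquad\bar x_i\ge\max(x_i^a/2,\ \theta x_i^b),\qquad\bar y_i\le\max(y_i^a,y_i^b).$$

Consider the smaller polyhedron

$$P_x=P\cap\big\{x_i\ge\theta x_i^b\ \text{ and }\ y_i\le\max(y_i^b,\,y_i^a-x)\ \text{ for }1\le i\le r\big\}.$$

It contains $p^b$, and $\bar p$ violates its inequalities by at most $x$. Its defining matrix belongs to a finite set determined by $k$ and $d$. By Hoffman's bound, $P_x$ contains a point at distance $\lesssim x$ from $\bar p$. Take a point $\tilde p\in\mathcal Z'$ within distance $C$ of that point. For a constant $C_1$,

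$$\tilde x_0\le C_1x,\qquad\tilde x_i\ge\theta x_i^b-C,\qquad x_i^a\le2(\tilde x_i+C_1x),\qquad2^{\tilde y_i}\lesssim\frac{x_i^b}b+2^{-x}x_i^a .$$

Choose $\varepsilon$ small enough for (10) to hold on $[0,C_1(L+1)]$. We have $x_i^aH(\tilde x_i)\lesssim x\,\mathcal I$. So (10), (5) and monotonicity of $G$ give

$$G(C_1x)\lesssim\varepsilon m(\omega)+\sum_{i=1}^r\frac{x_i^b}b\,H\Big(\frac{x\,x_i^b}{4(C+1)b}\Big)+x\,2^{-x}\,\mathcal I .$$

Each term of the sum has integral $4(C+1)\mathcal I$ over $x\ge0$, whatever the value of $x_i^b/b$. Integrating over $[a,b+1]$ and adding over the at most $C$ polyhedra gives

$$\int_{C_1}^{C_1L}G\lesssim\varepsilon L\,m(\omega)+\mathcal I .$$

Applying (10) to $p^1$ also gives $G(0)=G(1)\lesssim\varepsilon m(\omega)+\mathcal I$, which controls the integral over $[0,C_1]$. Let $\varepsilon\to0$ and then $L\to\infty$. We obtain $\int_0^\infty G\lesssim\mathcal I$. ∎

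### E. Proof of Theorem III.1

Let $J_i$ be the extension of $\Delta_i$ at $\sigma$. Let $\mathcal C\subset\mathbb R^{k+1}$ be the convex cone generated by the vectors

$$\big(m(\omega),J_1(\omega),\dots,J_k(\omega)\big),\qquad\omega\ge0\text{ on }\mathbb C^q\otimes A .$$

It is closed, because the $J_i$ are continuous and $\{\omega\ge0:m(\omega)=1\}$ is compact. Let $C_2\ge1$ be at least $k$ times the constant in Proposition III.5. We claim that $\mathcal C$ meets the box

$$[0,C_2m(\rho)]\times\prod_{i=1}^k[J_i(\rho),\,C_2J_i(\rho)].$$

Otherwise, some $a\in\mathbb R^{k+1}$ satisfies $a\cdot z\ge0$ on $\mathcal C$ and $a\cdot z<0$ on the box. Write $a_i=a_i^+-a_i^-$ and $\tilde J=a_0^+m+\sum_{i\ge1}a_i^+J_i$. For each $i\ge1$ we have $a_i^-J_i\le\tilde J$ on $\mathbb C^q\otimes A$. Proposition III.5 gives

$$\sum_{i\ge1}a_i^-J_i(\rho)\le C_2\tilde J(\rho).$$

This says that the maximum of $a\cdot z$ over the box is nonnegative, a contradiction.

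By Carathéodory's theorem for cones, a point of the intersection is realized by a direct sum $\omega$ of at most $k+1$ positive operators on $\mathbb C^q\otimes A$. Since $m(\rho)=d_A$, we have $\omega_A\le m(\omega)\sigma\le C_2d\,\sigma$.

Put $\varepsilon=1/(2C_2d)$ and $\rho'=\varepsilon\omega\oplus(\sigma-\varepsilon\omega_A)$. Lemma III.2 with $\kappa=\varepsilon$ gives

$$\varepsilon\Delta_i(\rho)\le\Delta_i(\rho')\le2\varepsilon C_2\Delta_i(\rho)\le\Delta_i(\rho).\qquad∎$$

## IV. Reverse data processing and flagged mixtures

### A. Reduction to a bounded reference

For two losses with a common input, define

$$R=\sup\{a\ge0:\ \Delta_1(\rho)\ge a\,\Delta_2(\rho)\text{ for all }V\text{ and }\rho_{VA}\}.$$

Let $R^{(v)}$ be the same quantity with $\dim V\le v$.

**Corollary IV.1.** There is $c(d)>0$ such that, if all input and output dimensions are at most $d$ and $v=d_{B_2}+d_{E_2}+1$, then

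$$c(d)\,R^{(v)}\le R\le R^{(v)} .$$

*Proof.* The upper bound is immediate. Suppose $\Delta_1\ge a\Delta_2$ whenever $\dim V\le v$, with $a>0$. Letting $\varepsilon\to0$ in Lemma III.2 gives $J_1\ge aJ_2$ for references of dimension $v-1$, at every $\sigma$. Now apply Proposition III.5 at $\sigma=\rho_A$. ∎

The corollary covers three quantities from [1].

- If $E_1$ and $E_2$ are trivial, $R$ is the complete expansion coefficient, and $v=d_{B_2}+2$.
- If $\Delta_1=I(V;B)-I(V;E)$ and $\Delta_2=I(V;B)\not\equiv0$, then $1-R$ is the complete contraction coefficient.
- For two degradable channels, $R_3=\min(R,1)$, under the convention $0/0=1$ of [1].

**Corollary IV.2.** Let $\mathcal N$ and $\mathcal M$ be degradable, with dimensions and $v$ as above. Suppose that for some $0<p<1$, the channel $\Psi_p$ satisfies $I(V;B)\ge I(V;E)$ whenever $\dim V\le v$. Then $\Psi_{p'}$ is informationally degradable for every $p'\in(0,1]$ with

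$$\frac{1-p'}{p'}\le c(d)\,\frac{1-p}{p}.$$

In particular, its quantum capacity equals its maximal coherent information, which is additive with that of every informationally degradable channel.

*Proof.* For $\Psi_p$, the difference $I(V;B)-I(V;E)$ equals $p\Delta_1-(1-p)\Delta_2$. The hypothesis therefore says $R^{(v)}\ge(1-p)/p$. Apply Corollary IV.1. The last sentence holds for all informationally degradable channels by [1, Theorem III.3]. ∎

### B. Deciding positivity

An inequality between entropies involves logarithms even in fixed dimension. The layers let us remove them from the positivity question.

**Theorem IV.3.** For fixed dimensions, the set of quadruples $(\mathcal N_1,\mathcal D_1,\mathcal N_2,\mathcal D_2)$ with $R>0$ is semialgebraic. A defining formula with rational coefficients can be computed from the dimensions. In particular, $R>0$ is decidable for channels with algebraic entries.

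*Proof.* Let $\xi$ consist of a state $\sigma$, the spectral decompositions and Kraus operators chosen in Section III-A, and an operator $\omega\ge0$ on $\mathbb C^{v-1}\otimes\operatorname{supp}\sigma$. Separating the possible ranks, $\xi$ ranges over a semialgebraic set.

For $T\ge1$, let $G_T(\xi)$ and $H_T(\xi)$ be the sums of the layers of $J_2$ and $J_1$ at $x=\log T$. These functions are semialgebraic, nonincreasing in $T$, and constant for $T\in[1,2]$. In this proof, $\int$ means $\int_1^\infty dT/T$.

By Lemmas III.2 and III.3 and Proposition III.5, $R>0$ holds exactly when there is $\kappa_0$ with

$$\int G(\xi)\le\kappa_0\int H(\xi)\quad\text{for all }\xi.\tag{11}$$

We show that (11) is equivalent to the existence of $\kappa>0$ such that:

- **(a)** $G_1\le\kappa H_1$ for all $\xi$;
- **(b)** for every $S\ge1$ there is $T\ge1$ such that $G_T\le\kappa(H_S+H_1/S)$ for all $\xi$.

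This is a first-order formula in the entries of the channels, so the equivalence proves the theorem.

**Sufficiency.** The infimum of the admissible $T$ in (b) is semialgebraic and nondecreasing in $S$. Hence there are $\beta,p\ge1$ such that $T=\beta S^p$ is always admissible. Then

$$\int G\le G_1\ln\beta+p\kappa\Big(\int H+H_1\Big).$$

Together with (a) and $H_1\ln2\le\int H$, this gives (11).

**Necessity.** Assume (11). If $H_1(\xi)=0$, both functions vanish, so such $\xi$ violate neither condition. Otherwise, $H_T$ is rational for large $T$ and $\int H<\infty$. So $\Lambda(\xi)=\sup_TT\,H_T/H_1$ is finite, and it is semialgebraic in $\xi$. Splitting the integral at $S$ and $S\Lambda$ gives

$$\int H\le H_1\ln S+H_S\ln\Lambda+H_1/S.\tag{12}$$

Suppose (a) fails for every $\kappa$, and choose a violating $\xi(\kappa)$ semialgebraically. Then $\Lambda(\xi(\kappa))\le\kappa^p$ for some $p$ and all large $\kappa$. By (11) and (12) with $S=1$, we get $\kappa\ln2\le\kappa_0(p\ln\kappa+1)$. This is false for large $\kappa$, so (a) holds for all large $\kappa$.

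For (b), choose semialgebraically a violating $\xi(\kappa,S,T)$ whenever one exists. There is $p$, independent of $\kappa$ and $S$, such that $\Lambda(\xi(\kappa,S,T))\le T^p$ for large $T$. Take any $\kappa>\kappa_0p$, and suppose (b) fails at some $S$. For all large $T$, the chosen $\xi$ has $G_T>0$ and

$$G_T\ln T\le\int G\le\kappa_0\big(H_1(1+\ln S)+pH_S\ln T\big)\le\frac{\kappa_0}\kappa\,G_T\big(S(1+\ln S)+p\ln T\big).$$

Dividing by $G_T\ln T$ and letting $T\to\infty$ gives $\kappa\le\kappa_0p$, a contradiction. ∎

To decide $R_3(\mathcal N,\mathcal M)>0$, the degrading maps need not be supplied, since one can quantify over them in the formula.

### C. An explicit criterion with a conditioning system

We now allow an unbounded conditioning system $W$ in the reverse data processing inequality. This stronger inequality has a criterion in linear algebra. Sufficiency adapts the variance comparison of Zhu and Wang [12].

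**Theorem IV.4.** Let $\mathcal N^{A\to B}$ and $\mathcal M^{A\to C}$ be channels, and let $\mathcal K_{\mathcal N},\mathcal K_{\mathcal M}$ be the linear spans of their Kraus operators. The following are equivalent.

1. There is $c>0$ such that $I(V;B|W)\ge c\,I(V;C|W)$ for all $V$, $W$ and $\rho_{VWA}$.
2. There are signs $\epsilon_j$ and operators $T_j:B\to C$ with $T_j\mathcal K_{\mathcal N}\subseteq\mathcal K_{\mathcal M}$ such that
$$\mathcal M=\sum_j\epsilon_j\,T_j\,\mathcal N(\cdot)\,T_j^\dagger .$$

*Proof.* **Sufficiency.** We have $I(V;B|W)=I(B;VW)-I(B;W)$. This is a loss with input $VW$, in which $B$ is the reference. By Lemma III.2, it suffices to find $\kappa$ with

$$\mathcal F(\mathcal MZ;\mathcal Ma,\mathcal Mb)\le\kappa\,\mathcal F(\mathcal NZ;\mathcal Na,\mathcal Nb)$$

for all $Z,a,b$. Given a test operator $X$ for the left side, put $X'=\sum_j\epsilon_jT_j^\dagger XT_j$. Then $\mathcal N^*(X')=\mathcal M^*(X)$, and

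$$X'X'^\dagger\le\Big\|\sum_jT_j^\dagger T_j\Big\|\sum_jT_j^\dagger XX^\dagger T_j .$$

The condition on Kraus spans implies that $\sum_jT_j\mathcal N(\cdot)T_j^\dagger$ is bounded by a multiple of $\mathcal M$ in the completely positive order. Hence $\mathcal N^*(X'X'^\dagger)\le\kappa\mathcal M^*(XX^\dagger)$ for a fixed $\kappa$, and likewise for $X'^\dagger X'$. Using $X'/\kappa$ in (1) proves the inequality.

**Necessity.** We may assume $c\le1$ and $\mathcal N(I)>0$. Then $I(V;BW)\ge c\,I(V;CW)$.

Let $W$ be a copy of $C$, and let $\Gamma=\sum_i|ii\rangle_{WC}$. Let $P$ project onto the kernel of $\mathcal M^*(|\Gamma\rangle\langle\Gamma|)$ in $WA$. Let $\Pi$ project onto the kernel of $\mathcal N(P)$ in $WB$. We claim that for Hermitian $\Theta$ on $WA$,

$$\Pi\,\mathcal N(\Theta)\,\Pi=0\quad\Longrightarrow\quad\langle\Gamma|\mathcal M(\Theta)|\Gamma\rangle=0.\tag{13}$$

We may take $\Theta$ traceless. If $P\neq0$, subtract a multiple of $P$; if $P=0$, tracelessness is automatic.

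Let a uniform bit $V$ select between the states proportional to $P+\delta I\pm\theta\Theta$. Expand in $\theta$ at fixed $\delta>0$, omitting a normalization factor common to both channels. The coefficient of $\theta^2$ in $I(V;BW)$ is the Hessian of the relative entropy,

$$\int_0^1\mathcal F\big(\mathcal N(\Theta);\,sa,\,(1-s)a\big)\,ds,\qquad a=\mathcal N(P+\delta I).$$

Here $a\ge\mathcal N(P)+c'\delta I$ for some $c'>0$. Since the $\Pi$–$\Pi$ block of $\mathcal N(\Theta)$ vanishes, (1) bounds the integral by $O(\ln(1/\delta))$.

Measuring the projection onto $\Gamma$ bounds the corresponding coefficient of $I(V;CW)$ below by a positive constant times $\langle\Gamma|\mathcal M(\Theta)|\Gamma\rangle^2/\delta$. Letting $\delta\to0$ proves (13).

By linear duality, $\mathcal M^*(|\Gamma\rangle\langle\Gamma|)=\mathcal N^*(X)$ for some Hermitian $X=\Pi X\Pi$. Write $X=\sum_j\epsilon_j|\chi_j\rangle\langle\chi_j|$, with $\chi_j=T_j^\dagger\Gamma$ in the range of $\Pi$. Equality of Choi operators gives the formula for $\mathcal M$.

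Finally, let $N$ be a Kraus operator of $\mathcal N$. From $\langle\chi_j|\mathcal N(P)|\chi_j\rangle=0$ we get $PN^\dagger T_j^\dagger\Gamma=0$. Thus $N^\dagger T_j^\dagger\Gamma$ lies in the range of $\mathcal M^*(|\Gamma\rangle\langle\Gamma|)$, which is $\{M^\dagger\Gamma:M\in\mathcal K_{\mathcal M}\}$. So $T_jN\in\mathcal K_{\mathcal M}$. ∎

## V. Analysis of two examples

**Example V.1 (classical references do not detect positivity).** Let $\mathcal N$ measure a six-dimensional input in a fixed basis and prepare the corresponding one of the six Pauli eigenstates of a qubit. Let $\mathcal M=\mathcal N(\cdot)^T$, which is also a channel. Then $I(V;B_1)=I(V;B_2)$ for every classical $V$, but the complete expansion coefficient is zero.

*Proof.* The equality holds because transposition preserves spectra. Let $\tau=\operatorname{diag}(1-\varepsilon,\varepsilon)$ with $0<\varepsilon<1/2$. Choose an invertible state $\sigma$ with $\mathcal N(\sigma)=\tau$, and an operator $\Theta$ with $\mathcal N(\Theta)=|0\rangle\langle1|$. For small $\theta$, take

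$$\rho_{VA}=\tau\otimes\sigma+\theta\big(|0\rangle\langle1|\otimes\Theta+|1\rangle\langle0|\otimes\Theta^\dagger\big).$$

The perturbation couples $|00\rangle$ to $|11\rangle$ after $\mathcal N$, and $|01\rangle$ to $|10\rangle$ after $\mathcal M$. To second order in $\theta$,

$$I(V;B_1)=\theta^2\,\frac{2\ln\frac{1-\varepsilon}{\varepsilon}}{1-2\varepsilon},\qquad I(V;B_2)=\frac{\theta^2}{\varepsilon(1-\varepsilon)} .$$

The ratio tends to zero as $\theta\to0$ and then $\varepsilon\to0$. ∎

**Example V.2 (the block size is optimal up to a factor of three).** For each $n\ge2$, there is a family of losses with $q=3n$ for which Theorem III.1 fails if the blocks must have dimension less than $n$, however many blocks are allowed.

*Proof.* Let $A=E=\mathbb C^n$ and $B=FE$, where $F$ is a flag that $\mathcal D$ discards. Set

$$\mathcal N(X)=(1-\varepsilon)\,|0\rangle\langle0|\otimes\frac{n\operatorname{Tr}(X)I-X}{n^2-1}+\varepsilon\,|1\rangle\langle1|\otimes\operatorname{Tr}(X)\frac In .$$

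Let $\rho^0,\rho^1$ be the states of $VE$ given the flag. The loss is $\Delta=I(F;VE)-I(F;E)$.

If all blocks have dimension at most $n-1$, then $\rho_{VA}\le(n-1)\rho_V\otimes I$. Hence $\rho^1\le n\rho^0$, and

$$\Delta\le\varepsilon D(\rho^1\|\rho^0)\le\varepsilon\ln n .$$

For a maximally entangled input, $I(F;E)=0$. Projecting $VE$ onto the maximally entangled state succeeds with probability $\varepsilon/n^2$, and success implies $F=1$. Thus $\Delta\ge\varepsilon n^{-2}\ln(1/\varepsilon)$. The ratio of the two bounds diverges as $\varepsilon\to0$, while all dimensions stay fixed. ∎

## VI. Conclusion and open problems

Any finite family of information losses can be reproduced, up to a factor depending only on its size and dimensions, by a reference of explicitly bounded dimension. Consequently, positivity of $R_3$ and of the complete expansion coefficient can be checked on one bounded reference. For channels with algebraic entries, it can be decided by an algorithm.

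Two limitations remain. First, the constant $c(k,d)$ comes from a compactness argument. An explicit estimate would turn Corollary IV.2 into numerical ranges of additivity.

Second, the method needs the conditioning system to be among the fixed outputs. Theorem IV.4 treats an unbounded conditioning system for a ratio of two conditional mutual informations, but not for a ratio of their differences. General positivity criteria for the constants $R_1$ and $R_2$ of [1], and for its regularized constant $\widetilde R_3$, are therefore not obtained here.

## Appendix: Polyhedral approximation of semialgebraic families

We use the following theorem of Allamigeon, Gaubert and Skomra [22]; see also [23]. Let $\mathbb K$ be a real closed field with a nontrivial convex valuation and value group $\mathbb G$. Then the image of a semialgebraic subset of $\mathbb K_{>0}^N$ in $\mathbb G^N$ is semilinear. That is, it is a finite union of sets defined by finitely many strict or non-strict linear inequalities, with integer coefficients and constants in $\mathbb G$.

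*Proof of Lemma II.2.* Suppose that for each $j$ the conclusion with $C=j$ fails at some parameter $\zeta_j$. Let $\mathbb K$ be a nonprincipal ultrapower of $\mathbb R$, and let $\zeta$ be the class of $(\zeta_j)$.

Let $\mathcal O$ be the ring of *finite* elements, meaning those bounded in absolute value by an ordinary integer. The map $z\mapsto\log|z|+\mathcal O$ is a nontrivial convex valuation with value group $\mathbb G=\mathbb K/\mathcal O$. Therefore the image $\bar{\mathcal L}$ of $\mathcal L=\operatorname{Log}\mathcal S_\zeta$ in $\mathbb G^N$ is semilinear.

By Łoś's theorem, every nonempty bounded subset of $\mathbb K$ that is definable using the field operations and $\log$ has a supremum and an infimum. In particular, a definable set whose elements are all finite has a finite bound.

The set $\bar{\mathcal L}$ is closed. Indeed, if the class of $z$ is outside $\bar{\mathcal L}$, then $\operatorname{dist}(z,\mathcal L)$ is infinite, so a neighborhood of that class misses $\bar{\mathcal L}$.

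The closure of a nonempty set defined by linear inequalities is obtained by making them non-strict. This holds in $\mathbb R$, and hence in every nontrivial divisible ordered abelian group, since their theory is complete. Thus

$$\bar{\mathcal L}=\bigcup_{i=1}^{s}\{\bar z:M_i\bar z\le\bar b_i\}$$

for finitely many integer matrices $M_i$.

Lift each $\bar b_i$ to a vector $b_i$ over $\mathbb K$. The function $z\mapsto\min_i\|(M_iz-b_i)_+\|_\infty$ is finite at every point of $\mathcal L$, so it has a finite bound there. Increase all entries of the $b_i$ by this bound. The polyhedra $P_i=\{z:M_iz\le b_i\}$ then cover $\mathcal L$.

The class of every point of $P_i$ belongs to $\bar{\mathcal L}$. Each such point is therefore at finite distance from $\mathcal L$, and these distances also have a finite bound.

So the conclusion of the lemma holds at $\zeta$ with an ordinary integer $C$. By Łoś's theorem, it holds with the same $C$ at infinitely many $\zeta_j$. This contradicts their choice. ∎
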